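# On the Approximate Capacity of Multihop Virtual Full-Duplex Relay Channels When Only the Destination Knows the Interference State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Marić, Hui and Caire proposed a mixed scheme for the multihop virtual full-duplex relay channel, in which each relay uses decode-and-forward (DF) or quantize-map-and-forward (QMF). Its loss is logarithmic in the number of quantizing stages. We prove matching converses, valid for all codes, when the interference depends on an i.i.d. Gaussian state known only to the destination. We assume the alternating schedule and equal gains on the two paths. If the interference is itself an i.i.d. Gaussian sequence, the mixed scheme is within one bit of capacity, for all gains and any number of stages $K$. If the interference is the partner's signal under Rayleigh fading, let all hops have the same ${\sf SNR}$. For fixed $K$ and ${\sf SNR}\to\infty$, with the interference power diverging at $K'$ stages and vanishing at the others, the capacity is $\log({\sf SNR}/(K'+1))+o(1)$, and the mixed scheme attains it. When all interference links are at least as strong as the direct links, we determine the capacity of this fading channel within four bits for every $K$ and ${\sf SNR}$.

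**Index Terms.** Multihop relay networks, successive relaying, noise accumulation, converse.

## I. Introduction

Two half-duplex relays that take turns listening and transmitting can imitate one full-duplex relay. The price is that the listening relay also hears its partner. In a chain of $K$ such pairs, the destination can remove this interference, because it was generated by messages that are already decoded. A relay that leaves the task to the destination, however, forwards part of its own noise.

QMF [1] and noisy network coding [2] guarantee a loss linear in $K$. Hong and Caire [3] reduced the loss to at most $\log(K+1)$ for equal hops by optimizing the quantizers. Kolte, Özgür and El Gamal [4] obtained a logarithmic loss for layered networks whose fading is known only to the destination. Hong, Marić, Hui and Caire [5] then let each relay choose between DF and QMF, and observed that only the quantizing stages contribute to the logarithm.

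These losses are measured against the cut-set bound, so they leave open whether the scheme or the bound is at fault. With channel knowledge in the network, the scheme can be at fault. Lattice codes give a loss independent of $K$ for suitable fixed gains [3], and alignment does so in layered fading networks [6]. The cut-set bound can also be loose by an amount linear in the number of nodes [7], [8], but that argument uses many copies of a small network in parallel and does not address depth.

The closest results on interference known at the destination concern one relay. Song and Devroye [9] came within half a bit per real dimension of the interference-free capacity. Estella Aguerri and Gündüz [10] characterized the capacity of a discrete version. In their Gaussian example, Gaussian auxiliaries give the better of DF and compress-and-forward. A related modulo-sum channel has capacity below the cut-set bound [11]. Fading self-interference at a single relay is studied in [12].

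In this paper we bound how far the rates of [5] can be improved under the assumption of [4] that only the destination knows the channel state. We obtain three results.

1. For i.i.d. Gaussian interference and arbitrary gains, no code improves on the mixed scheme by more than one bit. For one relay the cut-set bound already gives this. The new fact is that the gap does not grow with $K$.
2. For Gaussian or Rayleigh-faded interference and fixed $K$, the mixed scheme has a vanishing gap when the hop SNRs grow proportionally and each interference power tends to infinity or to zero.
3. For equal hops and Rayleigh-faded interference at least as strong as the signal, the loss is $\log\min\{K+1,\sqrt{1+{\sf SNR}}\}$ to within four bits.

We do not determine the capacity for fixed, perfectly known inter-relay gains. Remark 1 shows that the logarithmic loss becomes unavoidable under an arbitrarily small relative fading perturbation of those gains.

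## II. Network Model

Logarithms are natural, so one bit is $\log 2$. Stage $0$ is the source and stage $K+1$ is the destination. Each stage $k\in\{1,\ldots,K\}$ has two half-duplex relays, which exchange roles after every slot of $n$ channel uses. Odd and even source slots therefore feed two disjoint paths, as in [5].

At channel use $t$, let $X_k(t)$ be the symbol sent by the transmitting node of stage $k$, and let $Y_k(t)$ be the symbol observed by its listening node. Then

$$Y_k(t)=\sqrt{{\sf SNR}_k}\,X_{k-1}(t)+\sqrt{{\sf INR}_k}\,G_k(t)A_k(t)+Z_k(t),\qquad 1\le k\le K,\tag{1}$$

and $Y_{K+1}(t)=\sqrt{{\sf SNR}_{K+1}}\,X_K(t)+Z_{K+1}(t)$. Here ${\sf SNR}_k>0$ and ${\sf INR}_k\ge0$. All $G_k(t)$ and $Z_k(t)$ are independent $\mathcal{CN}(0,1)$ variables. The destination knows $G_1,\ldots,G_K$, and the other nodes know only their distribution. We consider two models.

- **Model F (fading):** $A_k(t)=X_k(t)$. The interference is the partner's signal under Rayleigh fading. The partner may shape it or switch it off.
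- **Model G (Gaussian):** $A_k(t)=1$. This idealizes the analysis in [5] without rate-splitting, where the partner's codeword acts as Gaussian noise at the relay and as side information at the destination.

A code spans $T$ channel uses, possibly over many slots, and carries a uniform message $M$ that is independent of the states and noises. It satisfies $\frac1T\sum_t\mathbb E|X_k(t)|^2\le1$ for $0\le k\le K$. The capacity $C$ is the supremum of rates achievable with vanishing error probability. A variable without a time argument denotes the whole sequence, and $Y^{t}=(Y(1),\ldots,Y(t))$.

Our converses use only that $X_0$ is a function of $M$ and that $X_k(t)$ is a function of $Y_k^{t-1}$. They therefore hold even if the two relays of a stage share all their observations.

## III. Main Results

Let $\mathcal V\subseteq\{1,\ldots,K\}$ be the set of stages that use QMF. The other stages use DF and treat the interference as noise.

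**Definition 1.** Put $r_K=\log(1+{\sf SNR}_{K+1})$ and, for $k=K,\ldots,1$,

$$r_{k-1}=\begin{cases}\displaystyle\log\frac{1+{\sf SNR}_k}{1+{\sf SNR}_k\,e^{-r_k}},&k\in\mathcal V,\\[3mm]\displaystyle\min\Big\{r_k,\ \log\Big(1+\frac{{\sf SNR}_k}{1+{\sf INR}_k}\Big)\Big\},&k\notin\mathcal V.\end{cases}\tag{2}$$

Define $r(\mathcal V)=r_0$ and $r^*=\max_{\mathcal V}r(\mathcal V)$.

This is the rate of [5, Corollary 1] with successive decoding and no rate-splitting. Both branches of (2) are nondecreasing in $r_k$. Hence $r^*$ is found in $K$ steps by always taking the larger branch.

**Theorem 1.** In Model G, for every $K$ and all gains,

$$r^*\le C\le r^*+\log2 .$$

*Proof:* See Section III-C.

**Theorem 2.** In either model, fix $K$, a set $\mathcal V$, and constants $c_1,\ldots,c_{K+1}>0$. Let ${\sf SNR}_k={\sf SNR}/c_k$ and ${\sf SNR}\to\infty$. Suppose that ${\sf INR}_k\to\infty$ for $k\in\mathcal V$ and ${\sf INR}_k\to0$ for $k\notin\mathcal V$, at any speeds. Then

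$$C=r(\mathcal V)+o(1)=\log({\sf SNR}/u_0)+o(1),$$

where $u_K=c_{K+1}$ and

$$u_{k-1}=\begin{cases}u_k+c_k,&k\in\mathcal V,\\ \max\{u_k,c_k\},&k\notin\mathcal V.\end{cases}$$

In particular, $u_0=|\mathcal V|+1$ when all $c_k=1$.

*Proof:* See Section III-E.

**Theorem 3.** In Model F, let ${\sf SNR}_k={\sf SNR}$ and ${\sf INR}_k\ge J>0$ for all $k$. For every integer $1\le\kappa\le K$ and every $L>0$,

$$C\le\log\frac{\Phi(L)}{\kappa+1}+\frac{\kappa}{2L},$$

where

$$\Phi(L)={\sf SNR}+13(1+L)^2+8(1+L)\lceil\log(1+L)\rceil\,\frac{{\sf SNR}}{J}.$$

*Proof:* See Section III-F. The bound is evaluated in Section IV.

**Remark 1.** Add a term $a_kX_k(t)$ to (1), with any fixed, known $a_k\in\mathbb C$. All the upper bounds remain valid, since two relays that share their observations can add or subtract this term themselves. The all-QMF rate is also unchanged, since the destination knows the partner's codeword.

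For example, take the Gaussian channel of [5] with equal hops and interference powers ${\sf SNR}^{\alpha_k}$, where $\alpha_k>0$. Multiply each inter-relay coefficient by $1+\varepsilon G_k(t)$. For any fixed $\varepsilon>0$ and $K$, the capacity is then $\log({\sf SNR}/(K+1))+o(1)$. On this channel, no use of rate-splitting or lattice codes improves on optimized QMF at high SNR.

### A. Achievability

We check that the scheme of [5] achieves $r(\mathcal V)$ in both models. The only change is that $G_k$ joins the side information.

Use an independent $\mathcal{CN}(0,1)$ codebook for each transmitter and slot, with the usual arbitrarily small back-offs in power and rate. The words sent in one slot are then independent i.i.d. sequences. The $j$th source message generates a chain of indices, and stage $k$ sends its index, of rate $r_k$, in slot $j+k$. While stage $k$ receives chain $j$, its transmitting relay sends the index of chain $j-1$, or a fixed dummy index if $j=1$.

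A DF relay sees i.i.d. noise of variance $1+{\sf INR}_k$. Gaussian noise is the worst case for a Gaussian input, so the relay can decode and forward an index at the second rate in (2).

A QMF relay uses Wyner–Ziv coding [13] with $\hat Y_k=Y_k+\hat Z_k$, where $\hat Z_k\sim\mathcal{CN}(0,\sigma_k^2)$ and $\sigma_k^2=(1+{\sf SNR}_k)/(e^{r_k}-1)$. For single symbols,

$$I(Y_k;\hat Y_k|G_k,X_k)=r_k,\qquad I(X_{k-1};\hat Y_k|G_k,X_k)=\log\Big(1+\frac{{\sf SNR}_k}{1+\sigma_k^2}\Big)=r_{k-1}.$$

The destination decodes the chains in order, each from stage $K$ back to the source. At a QMF stage it knows $G_k$, and it knows the partner's word from chain $j-1$. It can therefore recover $\hat Y_k$ from the index of stage $k$, and then decode the index of stage $k-1$. Letting $n$ and then the number of slots grow gives $C\ge r(\mathcal V)$.

### B. A Converse for One Stage

For any code, define

$$b_k=\frac1T I(M,Z_1,\ldots,Z_k;\,Y_{K+1}\,|\,G_1,\ldots,G_K),\qquad 0\le k\le K.$$

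Then

$$b_0\le b_1\le\cdots\le b_K\le\log(1+{\sf SNR}_{K+1}).\tag{3}$$

By Fano's inequality, $C$ is at most the supremum of $b_0$ over codes. The increment $b_k-b_{k-1}$ measures how much noise stage $k$ forwards. Using such quantities as parameters of a converse follows Oohama's treatment of the CEO problem [14].

We need the following known scalar inequality (cf. [14], [15]), and include its proof.

**Lemma 1.** Let $S\sim\mathcal{CN}(0,v)$ and $Z\sim\mathcal{CN}(0,1)$ be independent. Let $N=S+Z$, and let $S-N-W$ be a Markov chain. If $\rho=I(N;W)<\infty$ and $d=I(N;W|S)$, then

$$e^{\rho-d}\le1+v(1-e^{-d}).$$

*Proof:* The case $v=0$ is trivial. Otherwise write $S=\frac v{1+v}N+S'$, where $S'\sim\mathcal{CN}(0,\frac v{1+v})$ is independent of $(N,W)$. The conditional entropy power inequality [13] gives

$$e^{h(S|W)}\ge\Big(\frac v{1+v}\Big)^2e^{h(N|W)}+e^{h(S')}.$$

Since $I(S;W)=\rho-d$, this reads $ve^{d-\rho}\ge\frac{v^2}{1+v}e^{-\rho}+\frac v{1+v}$. Rearranging proves the claim. ∎

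Next we split the interference so that the part that matters has power at most a chosen level $L\ge0$. Put

$$v_k(t)=\min\{L,\ {\sf INR}_k|A_k(t)|^2\}.$$

Let $\lambda=v_k(t)/({\sf INR}_k|A_k(t)|^2)$, with $\lambda=1$ if the denominator is zero. Both $v_k(t)$ and $\lambda$ are functions of $Y_k^{t-1}$. Take auxiliary i.i.d. variables $\Gamma_k(t)\sim\mathcal{CN}(0,1)$, independent of everything else, and set

$$G_k'(t)=\sqrt{1-\lambda}\,G_k(t)-\sqrt\lambda\,\Gamma_k(t),\qquad G_k''(t)=\sqrt\lambda\,G_k(t)+\sqrt{1-\lambda}\,\Gamma_k(t).$$

Removing the contribution of $G'_k(t)$ from the observation leaves

$$\begin{aligned}\tilde Y_k(t)&=Y_k(t)-\sqrt{(1-\lambda){\sf INR}_k}\,A_k(t)G_k'(t)\\&=\sqrt{{\sf SNR}_k}\,X_{k-1}(t)+N_k(t),\end{aligned}$$

where $N_k(t)=\sqrt{\lambda\,{\sf INR}_k}\,A_k(t)G_k''(t)+Z_k(t)$. Given $X_{k-1}$ and $Y_k^{t-1}$, the variable $N_k(t)$ is $\mathcal{CN}(0,1+v_k(t))$.

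Set $\tilde Y_{K+1}=Y_{K+1}$ and define

$$\eta_k=\frac1T\sum_th(\tilde Y_k(t))-\log\pi e .$$

The power constraint gives

$$\eta_k\le\log(1+L+{\sf SNR}_k).\tag{4}$$

**Lemma 2.** In either model, for $1\le k\le K$, there are random variables $d_t\ge0$ with $\frac1T\sum_t\mathbb E\,d_t=b_k-b_{k-1}$ such that

$$b_{k-1}\le\eta_k+\frac1T\sum_t\mathbb E\log\frac{1+v_k(t)(1-e^{-d_t})}{1+v_k(t)}.\tag{5}$$

*Proof:* Drop the subscript $k$ from the variables of stage $k$. Collect the upstream variables and the downstream observation as

$$U=(M,(G_j,Z_j)_{j<k}),\qquad W=(Y_{K+1},(G_j)_{j>k}).$$

The sequence $X_{k-1}$ is a function of $U$. The variable $W$ is a function of $Y$ and of randomness independent of $(U,G,Z,\Gamma)$. Every mutual information below is therefore at most $I(Y;W)\le T\log(1+{\sf SNR}_{K+1})$, and so is finite. The definitions also give

$$Tb_k\le I(U,Z;W|G)=I(Y;W|G)=I(Y;W)-I(G;W),\tag{6}$$

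$$T(b_k-b_{k-1})=I(Z;W|U,G)=\sum_tI(Z(t);W|U,G,Z^{t-1}).\tag{7}$$

*Step 1: reduction to single symbols.* Let $Q_t=(Y^{t-1},G(t+1),\ldots,G(T))$. Replace the symbols of $G$ by those of $Y$ one at a time, as in the Csiszár sum identity. The resulting telescoping sum is

$$I(Y;W)-I(G;W)=\sum_t\big[I(Y(t);W|Q_t)-I(G(t);W|Q_t)\big].$$

Given $Q_t$, the numbers $A(t)$ and $\lambda$ are fixed. So $G'(t)$ is obtained from $G(t)$ by scaling and adding independent noise, and $Y(t)$ is a function of $(G'(t),\tilde Y(t))$. Therefore

$$I(G(t);W|Q_t)\ge I(G'(t);W|Q_t),\qquad I(Y(t);W|Q_t)\le I(G'(t),\tilde Y(t);W|Q_t).$$

Together with (6), these give

$$Tb_k\le\sum_tI(\tilde Y(t);W|Q_t,G'(t)).\tag{8}$$

*Step 2: conditioning on the upstream variables.* Let

$$B_t=\big(U,\ Z^{t-1},\ (G(s))_{s\ne t},\ G'(t)\big).$$

It determines $Q_t$, $X_{k-1}(t)$ and $v(t)$. The first three components of $B_t$ fix $\lambda$ and are independent of $(G(t),\Gamma(t),Z(t))$. By rotation invariance, $G''(t)$ and $Z(t)$ are thus independent $\mathcal{CN}(0,1)$ variables given $B_t$. Since conditioning reduces entropy, the $t$th term of (8) is at most

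$$h(\tilde Y(t))-h(N(t)|W,B_t)=h(\tilde Y(t))-\mathbb E\log\big(\pi e(1+v(t))\big)+I(N(t);W|B_t).\tag{9}$$

*Step 3: the scalar inequality.* Given $B_t$, the sequence $Y$ is a function of $N(t)$ and $Z(t+1),\ldots,Z(T)$. Hence $G''(t)-N(t)-W$ is a Markov chain given $B_t$. For each value $\beta$ of $B_t$, define

$$\rho_t=I(N(t);W|B_t=\beta),\qquad d_t=I(N(t);W|G''(t),B_t=\beta).$$

If $v(t)>0$, Lemma 1 gives

$$\rho_t\le d_t+\log\big(1+v(t)(1-e^{-d_t})\big).\tag{10}$$

If $v(t)=0$, then $G''(t)$ is conditionally independent of $(N(t),W)$. In that case $\rho_t=d_t$, and (10) holds again.

The tuples $(B_t,G''(t))$ and $(U,G,Z^{t-1},\Gamma(t))$ determine each other. Given either tuple, so do $N(t)$ and $Z(t)$. Since $\Gamma(t)$ is independent of $(U,G,Z,W)$, it follows that

$$\mathbb E\,d_t=I(Z(t);W|U,G,Z^{t-1}).$$

By (7), these terms sum to $T(b_k-b_{k-1})$. Substituting (9) and (10) into (8) and subtracting this sum proves (5). ∎

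The logarithm in (5) is nonpositive, so

$$b_{k-1}\le\eta_k,\qquad1\le k\le K+1.\tag{11}$$

For $k=K+1$, this follows directly from the definition of $b_K$.

### C. Proof of Theorem 1

Let $r_k$ follow the larger branch of (2) at each step. We prove $b_k\le r_k+\log2$ by downward induction. The case $k=K$ is (3).

Assume the claim for $k$. Put $\delta=b_k-b_{k-1}$ and $q=1-e^{-\delta}$, so that

$$b_{k-1}-\log2\le r_k-\delta.\tag{12}$$

In Model G, $v_k(t)=L$ whenever $L\le{\sf INR}_k$. The logarithm in (5) is concave in $d_t$. Hence (4), (5) and Jensen's inequality give

$$b_{k-1}\le\log\Big(1+\frac{{\sf SNR}_k}{1+L}\Big)+\log(1+qL),\qquad0\le L\le{\sf INR}_k.\tag{13}$$

The number $q$ depends only on the code, so we may choose $L$ in terms of $q$.

*Case 1: $q\,{\sf INR}_k\le1$.* Take $L={\sf INR}_k$. The last term of (13) is at most $\log 2$. By (12) and (13), $b_{k-1}-\log2$ is at most the DF branch of (2).

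*Case 2: $q\,{\sf INR}_k>1$.* Take $L=1/q$. Then (12) and (13) give

$$b_{k-1}-\log2\le\min\big\{r_k-\delta,\ \log\big(1+{\sf SNR}_k(1-e^{-\delta})\big)\big\}.$$

The first term decreases in $\delta$ and the second increases. They are equal when $e^{-\delta}=(1+{\sf SNR}_k)/(e^{r_k}+{\sf SNR}_k)$, and their common value is the QMF branch of (2).

In both cases $b_{k-1}\le r_{k-1}+\log2$. Hence $b_0\le r^*+\log 2$, and Section III-A gives the lower bound. ∎

### D. The Cost of Reducing the Interference

In Model F, a relay can help its partner by sending small symbols, at times that depend on the data. For $L>0$, we measure this help by

$$\xi_k=\frac1T\sum_t\mathbb E\log\frac{1+L}{1+v_k(t)}\ \ge0 .$$

For $m>0$, let $\psi(m)=m\log m-(m+1)\log(m+1)$. The maximum of $x^m(1-x)$ on $[0,1]$ is $e^{\psi(m)}$. Take $x=e^{-d}L/(1+L)$. For $0\le v\le L$ and $d\ge0$, we get

$$\begin{aligned}\log\frac{1+v(1-e^{-d})}{1+v}&\le\log(1-x)+\log\frac{1+L}{1+v}\\&\le md+\frac mL+\psi(m)+\log\frac{1+L}{1+v}.\end{aligned}$$

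Lemma 2 now yields, in either model,

$$(m+1)b_{k-1}-mb_k\le\eta_k+\xi_k+\frac mL+\psi(m).\tag{14}$$

The next lemma shows that a large $\xi_k$ reduces the entropy received at stage $k+1$.

**Lemma 3.** In Model F, let ${\sf INR}_k>0$, $L>0$ and $w\ge0$. Put $\ell^*=\lceil\log(1+L)\rceil$ and

$$s_0=1+L+{\sf SNR}_{k+1},\qquad s_j=(1+L)\Big(1+e^{1-j}\,\frac{{\sf SNR}_{k+1}}{{\sf INR}_k}\Big)\quad(j\ge1).$$

Then

$$\eta_{k+1}+w\xi_k\le\log\Big(s_0+\sum_{j=1}^{\ell^*}e^{1+wj}s_j\Big).$$

*Proof:* Let $\tau$ be an independent uniform time index. Put $\tilde Y=\tilde Y_{k+1}(\tau)$ and

$$\ell=\Big\lceil\log\frac{1+L}{1+v_k(\tau)}\Big\rceil\in\{0,\ldots,\ell^*\}.$$

Then $\xi_k\le\mathbb E\,\ell$ and $\eta_{k+1}\le h(\tilde Y)-\log\pi e$.

The level $\ell$ is a function of $X_k(\tau)$. If $\ell=j\ge1$, then ${\sf INR}_k|X_k(\tau)|^2=v_k(\tau)\le(1+L)e^{1-j}$. Given $X_k(\tau)$, the noise in $\tilde Y$ has mean zero and variance at most $1+L$. Thus $\mathbb E[|\tilde Y|^2\mid\ell=j]\le s_j$ for $j\ge1$, and $\mathbb E|\tilde Y|^2\le s_0$.

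Comparing the conditional law of $\tilde Y$ with $\mathcal{CN}(0,s_\ell)$ gives

$$\begin{aligned}h(\tilde Y)&\le H(\ell)+\mathbb E\big[\log(\pi s_\ell)+|\tilde Y|^2/s_\ell\big]\\&\le H(\ell)+\mathbb E\log(\pi s_\ell)+1+\Pr(\ell\ge1).\end{aligned}$$

Hence $\eta_{k+1}+w\xi_k\le H(\ell)+\mathbb E\log\gamma_\ell$, where $\gamma_0=s_0$ and $\gamma_j=e^{1+wj}s_j$ for $j\ge1$. By Jensen's inequality, the right side is at most $\log\sum_j\gamma_j$. ∎

### E. Proof of Theorem 2

Induction in (2) gives ${\sf SNR}\,e^{-r_k}\to u_k$. Thus $C\ge r(\mathcal V)=\log({\sf SNR}/u_0)+o(1)$.

For the converse, choose for each ${\sf SNR}$ a code with $b_0\ge C-1/{\sf SNR}$, and fix $L>0$.

We first show that $\xi_k\to0$ for $k\in\mathcal V$. In Model G, $\xi_k=0$ as soon as ${\sf INR}_k\ge L$. In Model F, $s_j/s_0\to0$ for each $j\ge1$. So for every fixed $w>0$, Lemma 3 gives

$$\eta_{k+1}+w\xi_k\le\log({\sf SNR}/c_{k+1})+o(1).$$

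By (3) and (11), $\eta_{k+1}\ge b_0\ge\log({\sf SNR}/u_0)-o(1)$. Therefore $\limsup\xi_k\le w^{-1}\log(u_0/c_{k+1})$. Since $w$ is arbitrary, $\xi_k\to0$.

We now prove by downward induction that

$$b_k\le\log\frac{{\sf SNR}}{u_k}+\frac{K-k}{L}+o(1).\tag{15}$$

The case $k=K$ is (3). Assume (15) for $k$.

If $k\notin\mathcal V$, then (3), (4) and (11) give $b_{k-1}\le\min\{b_k,\ \log({\sf SNR}/c_k)+o(1)\}$. This implies (15) for $k-1$.

If $k\in\mathcal V$, use (4) and (14) with $m=u_k/c_k$. For this value of $m$,

$$m\log\frac{{\sf SNR}}{u_k}+\log\frac{{\sf SNR}}{c_k}+\psi(m)=(m+1)\log\frac{{\sf SNR}}{u_k+c_k}.$$

The remaining terms total at most $m(K-k+1)/L+o(1)$. Dividing by $m+1$ gives (15) for $k-1$.

At $k=0$ we obtain $\limsup\,[C-\log({\sf SNR}/u_0)]\le K/L$. Letting $L\to\infty$ completes the proof. ∎

### F. Proof of Theorem 3

Apply (14) at the stages $k=1,\ldots,\kappa$ with $m=\kappa-k+1$. Add these inequalities to $b_\kappa\le\eta_{\kappa+1}$. The left sides telescope to $(\kappa+1)b_0$, and $\sum_{m=1}^\kappa\psi(m)=-(\kappa+1)\log(\kappa+1)$. Therefore

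$$(\kappa+1)\big(b_0+\log(\kappa+1)\big)\le\eta_1+\sum_{k=1}^\kappa(\eta_{k+1}+\xi_k)+\frac{\kappa(\kappa+1)}{2L}.\tag{16}$$

Use Lemma 3 with $w=1$. Since $e^{\ell^*}\le e(1+L)$,

$$s_0+\sum_{j=1}^{\ell^*}e^{1+j}s_j\le{\sf SNR}+(1+L)+\frac{e^3}{e-1}(1+L)^2+e^2(1+L)\,\ell^*\,\frac{{\sf SNR}}J\le\Phi(L).$$

So each term $\eta_{k+1}+\xi_k$ is at most $\log\Phi(L)$. By (4), the same is true of $\eta_1$. Dividing (16) by $\kappa+1$ proves the theorem. ∎

## IV. Capacity Bounds for Equal Hops

We now let the number of stages be arbitrary and compare Theorem 3 with three simple schemes.

**Corollary 1.** Consider Model F with $K\ge1$ and ${\sf SNR}_k={\sf SNR}$ for all $k$.

(a) Let ${\sf SNR}\to\infty$ with $K=o(\sqrt{{\sf SNR}})$ and $K\log(K+1)=o(\min_k{\sf INR}_k)$. Then

$$C=\log\frac{{\sf SNR}}{K+1}+o(1),$$

and optimized QMF attains this rate.

(b) Suppose that ${\sf INR}_k\ge{\sf SNR}$ for all $k$, and let $\mu=\min\{K+1,\sqrt{1+{\sf SNR}}\}$. Then

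$$0\le C-\log\frac{1+{\sf SNR}}\mu\le\log16 .$$

(c) Suppose that ${\sf INR}_k=J>0$ for all $k$, and let $\mu=\min\{K+1,\sqrt{1+{\sf SNR}},1+J\}$. Then

$$0\le C-\log\frac{1+{\sf SNR}}\mu\le\log16+\log(1+\log\mu).$$

*Proof:* We begin with the lower bounds. If all stages use QMF, (2) and Bernoulli's inequality give the rate

$$-\log\Big(1-\Big(\frac{{\sf SNR}}{1+{\sf SNR}}\Big)^{K+1}\Big)\ge\log\frac{1+{\sf SNR}}{K+1}.\tag{17}$$

Silencing one path and using DF on the other gives $\frac12\log(1+{\sf SNR})$. In case (c), using DF at all stages gives at least $\log\frac{1+{\sf SNR}}{1+J}$.

For the upper bound in (a), apply Theorem 3 with $J=\min_k{\sf INR}_k$, $\kappa=K$ and $L=\theta K$, where $\theta\to\infty$ slowly enough. Then $\Phi(L)/{\sf SNR}\to1$ and $\kappa/(2L)\to0$.

In (b) put $J={\sf SNR}$, so that the two definitions of $\mu$ agree. If $\mu\le16$, the upper bounds in (b) and (c) follow from (3). Otherwise take $\kappa=\lceil\mu\rceil-1$ and $1+L=\mu/2$. Then

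$$\kappa+1\ge\mu,\qquad\frac\kappa{2L}\le\frac87,\qquad\lceil\log(\mu/2)\rceil\le1.12\log\mu .$$

Since $\mu^2\le1+{\sf SNR}$, Theorem 3 gives

$$C-\log\frac{1+{\sf SNR}}\mu\le\frac87+\log\Big(4.25+4.48\,\frac{\mu\log\mu}J\Big)\le\log\Big(13.4+14.1\,\frac{\mu\log\mu}J\Big).$$

In (b), $J\ge\mu^2-1$. Hence $(\mu\log\mu)/J\le0.175$, and the argument of the last logarithm is below $16$. In (c), $J\ge\mu-1$. Hence $\mu/J\le16/15$, and the argument is below $16(1+\log\mu)$. ∎

Part (b) identifies the useful length of a chain under strong fading interference. Once $K+1\ge\sqrt{1+{\sf SNR}}$, no code gains more than four bits over DF along a single half-duplex path.

The converse is also informative at moderate SNR. In Model G, (13) rearranges to

$$e^{-b_{k-1}}\ge\frac1{1+L+{\sf SNR}_k}+\frac L{1+L}\,e^{-b_k},\qquad 0\le L\le{\sf INR}_k .$$

Take ${\sf SNR}=20$ dB, as in [5], with $K=10$ and ${\sf INR}_k\ge20$ (about 13 dB). Iterating with $L=20$ from $e^{-b_K}\ge1/101$ gives $e^{-b_0}\ge0.0730$. Together with (17), this places the capacity between 3.26 and 3.78 bits. The full-duplex bound $\log(1+{\sf SNR})$ is 6.66 bits.

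## V. Conclusion

We proved converses for multihop virtual full-duplex relaying when the interference state is i.i.d. Gaussian and known only to the destination. Under Gaussian interference, the mixed scheme of [5] is within one bit of capacity for any number of stages. Under fading interference with equal hops, its loss $\log(K'+1)$ is exactly the loss in capacity in the high-SNR regime of Theorem 2. Two cases remain outside our results: Model F with arbitrary unequal gains at finite SNR, and fading that is known to the listening relay. The second case cannot be handled by letting the two relays of a stage share their observations, because they could then cancel the interference.
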